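\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\Probe}{\textsc{Probe}}
\newcommand{\PP}{\mathcal P}
\newcommand{\WW}{\mathcal W}

\title{\bf Trading Visits for Queries: Weak Condorcet Winners\\ for Preferences Single Peaked on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elicitation procedure burdens a voter both by asking her questions and by coming back to her with more. For $n$ voters with single peaked preferences over $m$ candidates, Dey and Misra showed that finding a weak Condorcet winner takes $\Theta(n\log m)$ comparison queries if no voter is revisited. We determine the deterministic query complexity on a known axis when each voter may be visited $p$ times, up to absolute constants, for all $n$, $m$ and $p$. It is $\Theta(n\log^{(p)}m)$ when $n\ge\lceil\log m\rceil^2$, where $\log^{(p)}$ is the $p$-fold logarithm, and $\Theta(n^{1/p}\log m)$ when $n\le\lceil\log m\rceil$. The upper bound holds for every generalized median rule, and the lower bound holds even for arbitrary yes/no questions. We then determine the deterministic comparison complexity on every individual known tree, for every $p$, provided that $n\ge\lceil\log m\rceil^3$. With one visit it is governed by the edge ranking number of the tree. With more visits it is governed by the maximum degree and by the arrangement of the long paths in the tree.
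\end{abstract}

\section{Introduction}

When a group chooses among many alternatives, it is rarely practical to collect full rankings. An elicitation algorithm instead asks voters to compare pairs of candidates until the outcome is known. Structure in the preferences makes this much cheaper. If the preferences are single peaked on a path~\cite{Black} or on a tree~\cite{Demange}, a weak Condorcet winner exists and depends only on the voters' favorite candidates, their \emph{peaks}.

Dey and Misra~\cite{DM} studied how many comparisons are needed to find such a winner. On a path, binary search for every peak takes $O(n\log m)$ queries. They proved this optimal under one condition: queries to different voters are not interleaved, so that the algorithm finishes with each voter before it turns to the next.

This condition reflects a real cost. Asking one more question of a voter who is present is easy, while reaching her again later may be hard. The condition is also very restrictive. An algorithm that cannot return must learn the peak of an early voter exactly, since she may turn out to be decisive. We therefore ask what each return is worth. A \emph{visit} is a maximal run of consecutive queries to one voter. How many queries are needed if every voter may be visited at most $p$ times, and which features of the tree determine the answer?

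\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|l|}\hline
Tree & Visits & Voters & Query complexity & Reference\\\hline\hline
Path & $1$ & any $n$ & $\Theta(n\log m)$ & \cite{DM}\\\hline
Path & any $p$ & any $n$ & $\Theta(\Phi_p(n,m))$ & Theorem~\ref{thm:path}\\\hline
Path & $2$ & any $n$ & $\Theta(n\log^{(2)}m+\sqrt n\log m)$ & Corollary~\ref{cor:path}\\\hline
Path & any $p$ & $n\ge L^2$ & $\Theta(n\log^{(p)}m)$ & Corollary~\ref{cor:path}\\\hline
Path & any $p$ & $n\le L$ & $\Theta(n^{1/p}\log m)$ & Corollary~\ref{cor:path}\\\hline
Any $T$ & $1$ & any $n$ & $\Theta(n\chi(T))$ & Theorem~\ref{thm:tree}\\\hline
Any $T$ & $p\ge2$ & $n\ge L^3$ & $\Theta(n(\Delta+\lambda_p(T)))$ & Theorem~\ref{thm:tree}\\\hline
Bounded degree & $p\ge2$ & $n\ge L^3$ & $\Theta(n\log^{(p)}\omega)$ & Corollary~\ref{cor:tree}\\\hline
\end{tabular}
\caption{Deterministic query complexity of finding a weak Condorcet winner. Here $L=\lceil\log m\rceil$, $\Delta$ is the maximum degree, $\omega$ is the diameter, and $\chi$ is the edge ranking number. The quantities $\Phi_p$ and $\lambda_p$ are given in Definitions~\ref{def:phi} and~\ref{def:lambda}.}
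\label{tab}
\end{table}

\subsection{Our Contributions}

Table~\ref{tab} summarizes our results. Throughout, the tree is known and algorithms are deterministic. No hidden constant depends on $p$.

\begin{itemize}
\item On paths we obtain the whole tradeoff, for all $n$, $m$ and $p$ [Theorem~\ref{thm:path}]. When $n\ge L^2$, each additional visit replaces the average number of queries per voter by its logarithm. A constant average then needs $\log^*m-O(1)$ visits, and $\log^*m$ visits suffice. When $n\le L$, additional visits take roots of $n$ instead. In between, the complexity can be larger than the sum of the two expressions.

\item The same upper bound holds for every generalized median rule, and hence for every onto strategyproof rule on the path that depends only on the peaks [Theorem~\ref{thm:pathub}]. The lower bound holds for arbitrary yes/no questions [Theorem~\ref{thm:pathlb}]. We thus also determine the deterministic blackboard communication complexity of the median of $n$ numbers, held by $n$ parties who may each speak in at most $p$ turns.

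\item For $n\ge L^3$ we determine the comparison complexity of each tree separately [Theorem~\ref{thm:tree}]. For $p\ge2$, the cost per voter is the maximum degree plus the cost of separating a short list of very long paths. Dey and Misra found that degree and diameter do not control the cost of eliciting the whole profile. For finding a winner with revisits, these two parameters give upper and lower bounds that match on trees of bounded degree [Corollary~\ref{cor:tree}]. On a complete binary tree, for example, a second visit lowers the cost from $\Theta(n\log m)$ to $\Theta(n\log\log\log m)$.
\end{itemize}

Our path algorithm returns to a voter only when every outcome that is still possible could be her peak. It also steers its queries, by multiplicative weights, so that no candidate is a possible peak of many unresolved voters. Together these two rules make returns rare. The lower bound follows a shrinking cluster of voters who can decide the election and who lose one visit in every stage. On trees, we show that the first visits can confine the winner to a path, while also ensuring that few voters remain unresolved on any long path.

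\subsection{Related Work}

Conitzer~\cite{Conitzer} studied the elicitation of single peaked preferences by comparisons, and Conitzer and Sandholm~\cite{CS} studied the communication complexity of voting rules. See~\cite{ELP} for a survey of restricted domains. The closest work to ours is that of Dey and Misra~\cite{DM}. Besides the one-visit bound on paths, they give upper bounds of $O(mn)$ on all trees and $O(nk\log m)$ on trees covered by $k$ paths, and a lower bound of $\Omega(mn)$ on stars. Our adversaries reuse their device of balancing the election with voters who have not yet been queried.

Gao, Guibas, Kirkpatrick, Laaser and Saxe~\cite{Gao} showed that the maximum of $n$ hidden numbers in $[m]$ takes $\Theta(n+\log m)$ unary queries, with no limit on visits. Our bound has this order once $p$ is large; our subject is its dependence on $p$. A recent paper~\cite{Par} treats approximate medians under threshold queries, and shows that a linear number of queries needs $\Omega(\log m)$ nonadaptive parallel rounds. Visits are a different resource, since queries within and across visits are adaptive. Chen and Dumitrescu~\cite{CD} study selection among parties that each hold many numbers. The two ends of our tradeoff resemble the $n^{1/p}$ space bound for $p$-pass selection~\cite{MP} and the iterated logarithms in the round hierarchy for sparse set disjointness~\cite{ST}.

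We borrow two further ideas. Querying an interval that covers all possible medians comes from work on computing with uncertain data~\cite{Kahan,Feder}. Our weight updates are an instance of iterative reweighting as used by Chazelle and Welzl~\cite{CW}. Finally, locating a single hidden vertex by edge queries is the classical problem of searching in trees, which is equivalent to edge ranking~\cite{BFN,LY,Der}.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:path} treats paths, Section~\ref{sec:tree} treats arbitrary trees, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries}\label{sec:prelim}

There are $n$ voters and $m\ge2$ candidates, and the candidates are the vertices of a tree $T$. A \emph{vote} is a linear order $\succ$ of the candidates, and its first candidate is its \emph{peak}. It is \emph{single peaked on $T$} if $x\succ y$ whenever $x\ne y$ lies on the path from the peak to $y$. A \emph{weak Condorcet winner} is a candidate to which no other candidate is preferred by more than half of the voters.

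Logarithms are to base two, $[m]=\{1,\dots,m\}$, and $L=\lceil\log m\rceil$. Put $\exp^{(0)}(x)=x$ and $\exp^{(i+1)}(x)=2^{\exp^{(i)}(x)}$. We let $\log^{(i)}x$ be the least real $y\ge1$ with $\exp^{(i)}(y)\ge x$. This is the $i$-fold logarithm, truncated below at one. The least $i\ge1$ with $\log^{(i)}x=1$ is $\log^*x$.

\paragraph{Trees.}
We write $\Delta$ for the maximum degree of $T$ and $\omega$ for its diameter. Deleting an edge leaves two components, the \emph{sides} of the edge. A \emph{boundary edge} of a subtree has exactly one end in the subtree. The \emph{projection} of a vertex on a path is the nearest vertex of that path. A vertex is a \emph{median} if every side containing it contains at least half of the peaks, counted with multiplicity.

\paragraph{Problem Definitions and Known Results.}
A \emph{comparison query} asks one voter which of two candidates she prefers. An algorithm may choose each query, and the voter it goes to, as a function of all earlier answers.

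\begin{definition}
An algorithm is a \emph{$p$-visit algorithm} if, in every execution, the queries to each voter form at most $p$ runs of consecutive queries. We let $Q_p(T,n)$ be the least worst-case number of comparison queries of a deterministic $p$-visit algorithm that finds a weak Condorcet winner of any $n$ votes single peaked on $T$.
\end{definition}

An \emph{edge query} asks on which side of an edge a voter's peak lies. The following elementary facts let us work with edge queries and medians throughout.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Comparing two adjacent candidates is an edge query.
\item[(b)] The weak Condorcet winners are exactly the medians.
\item[(c)] One can choose a single peaked vote for each peak so that, on these votes, every comparison is equivalent to an edge query.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate from the definition. By (a), the medians are the candidates that no neighbor defeats. Suppose a voter prefers $y$ to $x$, and let $x'$ be the neighbor of $x$ towards $y$. Her peak must lie on the side of the edge $xx'$ that contains $x'$, so she prefers $x'$ to $x$. Thus a defeated candidate is defeated by a neighbor, which gives (b).

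For (c), give the edges distinct powers of two as lengths, and let a voter with peak $u$ rank the candidates by their distance $d(u,\cdot)$. There are no ties. The difference $d(u,x)-d(u,y)$ depends only on the projection of $u$ on the path from $x$ to $y$, and it increases along this path. It therefore changes sign across exactly one edge.
\end{proof}

The \emph{region} of a voter is the set of peaks consistent with her answers so far. Under edge queries it is a subtree.

\section{Results for Paths}\label{sec:path}

In this section the candidates are $1,\dots,m$, in the order of the path. The tradeoff is described by a sequence whose $j$th term should be read as the number of queries that can be afforded on a $j$th visit. The last visit must be long enough to find a peak exactly.

\begin{definition}\label{def:phi}
For $q,g\ge2$ define
\begin{equation}\label{eq:b}
b_1=q,\qquad b_{j+1}=\min\{2^{b_j},\,g\,b_j\}.
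\end{equation}
Let $\Phi_p(n,m)$ be the minimum of $qn+gL$ over all integers $q,g\ge2$ for which $b_p\ge L$.
\end{definition}

We write $\rho_j=b_{j+1}/b_j=\min\{2^{b_j}/b_j,\,g\}$. These ratios are nondecreasing and at least two. Each $b_j$ is nondecreasing in $q$ and in $g$.

\begin{theorem}\label{thm:path}
If $T$ is a path, then $Q_p(T,n)=\Theta(\Phi_p(n,m))$ for all $n\ge1$, $m\ge2$ and $p\ge1$, with absolute constants. The same holds if arbitrary yes/no questions to single voters are allowed.
\end{theorem}

The theorem follows from Theorems~\ref{thm:pathub} and~\ref{thm:pathlb} below. We first evaluate it in the main cases.

\begin{corollary}\label{cor:path}
Let $T$ be a path. Then $Q_p(T,n)=\Theta(n\log^{(p)}m)$ if $n\ge L^2$, and $Q_p(T,n)=\Theta(n^{1/p}\log m)$ if $n\le L$. For every $n$ we have $Q_2(T,n)=\Theta(n\log^{(2)}m+\sqrt n\log m)$.
\end{corollary}

\begin{proof}
If $b_p\ge L$, then $\exp^{(p-1)}(q)\ge L$ and $qg^{p-1}\ge L$. The second inequality says that $(qn)(gL)^{p-1}\ge nL^p$. Hence, for all $n$, $m$ and $p$,
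\begin{equation}\label{eq:philb}
\Phi_p(n,m)\ge\max\{n\log^{(p)}m,\ n^{1/p}L\}.
\end{equation}
For $n\ge L^2$, take $q=1+\lceil\log^{(p)}m\rceil$ and $g=L+1$. For $n\le L$, take $g=4\lceil n^{1/p}\rceil$ and $q=g\lceil L/n\rceil$. In this case $2^{b_j}\ge b_j^2\ge gb_j$, so $b_p=qg^{p-1}\ge L$. For $p=2$, take $q=\lceil\log^{(2)}m\rceil+\lceil L/\sqrt n\rceil$ and $g=2\lceil\sqrt n\rceil$.
\end{proof}

The bound~\eqref{eq:philb} is not always tight. For $p=3$ and $n=\lceil L^{3/2}\rceil$ it has order $n\log^{(3)}m$. However, $b_3\le g2^q$ forces $q\ge\frac14\log L$ or $g\ge L^{3/4}$. The complexity is therefore $\Theta(n\log^{(2)}m)$, the same as with two visits.

\subsection{Algorithmic Results}

Our basic step narrows down the peak of one voter and then discourages later steps from leaving the same candidates unresolved. Let $w$ be a positive weight function on a path with at most $2^L$ vertices, and let $b\ge1$ be an integer.

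\medskip\noindent
$\Probe(v,w,b)$: Start with $J$ equal to the whole path. Repeat the following $2b+2$ times, stopping early if $|J|=1$. Choose $x\in J$ such that the parts of $J$ strictly to the left and strictly to the right of $x$ each weigh at most $w(J)/2$. Query voter $v$ on the path edges at $x$, and replace $J$ by the left part, the right part or $\{x\}$, whichever contains her peak. At the end, if $|J|\ge2$, multiply the weights in $J$ by $2^b$. In that case we say that the probe \emph{covers} the vertices of $J$.

\medskip
A probe makes at most $4b+4\le8b$ queries.

\begin{lemma}\label{lem:probe}
Suppose that $w$ starts at $1$ everywhere and is used for probes with parameters $a_1,\dots,a_t$. Then every vertex $z$ satisfies
\[
\sum_{i:\ \text{probe $i$ covers $z$}}a_i\ \le\ L+\sum_{i=1}^t2^{-a_i-1}.
\]
\end{lemma}

\begin{proof}
If probe $i$ ends with $|J|\ge2$, then before the update $J$ holds at most a $2^{-2a_i-2}$ fraction of the weight. The update multiplies the total weight by at most $1+2^{-a_i-2}$, and the logarithm of this factor is at most $2^{-a_i-1}$. So the right-hand side bounds the logarithm of the final total weight. The left-hand side is the logarithm of the final weight of $z$.
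\end{proof}

A \emph{generalized median rule} is a map $f:[m]^n\to[m]$ given by families $\WW_2\supseteq\dots\supseteq\WW_m$ of sets of voters, each closed under taking supersets, such that
\[
f(x_1,\dots,x_n)\ge c\iff\{v:x_v\ge c\}\in\WW_c\qquad(2\le c\le m).
\]
Every onto strategyproof rule on the single peaked domain that depends only on the peaks has this form~\cite{Moulin,BGS}. If each $\WW_c$ consists of the strict majorities, then $f$ returns a median.

\begin{theorem}\label{thm:pathub}
Every generalized median rule can be computed by a deterministic $p$-visit algorithm with $O(\Phi_p(n,m))$ comparison queries.
\end{theorem}

\begin{proof}
Take $q$ and $g$ attaining $\Phi_p(n,m)$. For each distinct value $\rho$ among $\rho_1,\dots,\rho_{p-1}$, keep one weight function $w_\rho$, initially $1$. Let $[l_v,u_v]$ be the current region of voter $v$, and put $a=f(l_1,\dots,l_n)$ and $c=f(u_1,\dots,u_n)$. Since $f$ is monotone, the true outcome $z$ lies in $[a,c]$. If $a=c$, we output it.

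If $a<c$, some region contains $[a,c]$. Indeed, $\{v:u_v\ge c\}$ belongs to $\WW_c\subseteq\WW_{a+1}$, while $\{v:l_v\ge a+1\}$ does not belong to $\WW_{a+1}$. So the first set is not contained in the second. Select a voter $v$ whose region contains $[a,c]$, and suppose she is now selected for the $j$th time. If $j<p$, run $\Probe(v,w_{\rho_j},b_j)$. If $j=p$, find her peak by binary search, using at most $L\le b_p$ queries. Then recompute $a$ and $c$ and repeat. A voter with a known peak is never selected, so this is a $p$-visit algorithm and it terminates.

Let $N_j$ be the number of voters selected at least $j$ times, and let $X=\sum_{j\le p}b_jN_j$. The algorithm makes at most $8X$ queries. If a voter is selected for the $(j+1)$st time, her $j$th probe covered $z$. Lemma~\ref{lem:probe} therefore gives, for each $\rho$,
\[
\sum_{j<p:\ \rho_j=\rho}b_jN_{j+1}\le L+\sum_{j<p:\ \rho_j=\rho}2^{-b_j-1}N_j .
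\]
Multiply by $\rho$, use $\rho_j\le2^{b_j}$, and add over the distinct values of $\rho$. This yields
\[
X-qN_1\le L\sum_\rho\rho+\frac12\sum_{j<p}N_j .
\]
The values of $\rho$ below $g$ have the form $2^{b_j}/b_j$. Each is at least twice the previous one, because $b_{j+1}\ge2b_j\ge4$. Hence $\sum_\rho\rho\le3g$. We obtain $X\le qn+3gL+X/2$, and so $X\le6\Phi_p(n,m)$.
\end{proof}

\subsection{Lower Bounds}

We prove a slightly stronger statement, which we will need for trees. Besides the \emph{free} voters, whose peaks are unknown, we allow \emph{fixed} voters with known peaks. The \emph{imbalance} at an edge is the absolute difference between the numbers of fixed peaks on its two sides.

The adversary has one strategy for each term of the minimum in~\eqref{eq:b}. While visits are short, it answers each voter separately and finds by averaging many voters who are unresolved in the same place. Once visits are long, it forms groups and answers for each group as if it were one voter.

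\begin{theorem}\label{thm:pathlb}
Consider $n$ free voters and any number of fixed voters on a path with $m$ vertices, with imbalance at most $n/20$ at every edge. Every deterministic $p$-visit algorithm that finds a median of all the peaks, by asking arbitrary yes/no questions to single free voters, asks $\Omega(\Phi_p(n,m))$ questions in the worst case.
\end{theorem}

\begin{proof}
We allow only one vote for each peak, so a question asks whether the peak lies in some set. Regions are now arbitrary sets. Let $Q$ be the worst-case number of questions. If all free voters have the same peak, it is the unique median, so $Q\ge L$. Also $Q\ge n/3$, since otherwise the unquestioned voters could move the unique median to either end of the path.

Let $A$ be a sufficiently large absolute constant. Define $b_j$ and $\rho_j$ by~\eqref{eq:b} with the real parameters
\[
q=AQ/n\ge A/3,\qquad g=AQ/L\ge A .
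\]
If $b_p\ge L$, then $\Phi_p(n,m)\le\lceil q\rceil n+\lceil g\rceil L\le(2A+4)Q$, as required. Assume that $b_p<L$. We show that the algorithm errs. Note that $L$, $g$ and all $b_j$ are at least $A/3$; the numerical estimates below use this. Put $N_j=\lceil AQ/b_j\rceil$ for $j\le p$. Then
\begin{equation}\label{eq:N}
N_1=n,\qquad N_j\ge g,\qquad \rho_j/2\le N_j/N_{j+1}\le2\rho_j\quad(j<p).
\end{equation}

\emph{The invariant.} The adversary plays $p$ stages. At the start of stage $j$ it has a \emph{cluster} of $N_j$ voters, and it has fixed the peaks of all other voters consistently with their answers. It also has an integer $D_j\ge0$ and a \emph{window} $B\subseteq[m]$, not necessarily an interval, whose size is a power of two. The following hold.
\begin{enumerate}
\item[(I1)] Every cluster voter has completed at least $j-1$ visits, or the algorithm has halted.
\item[(I2)] The imbalance is at most $N_j/20$ at every edge between $\min B$ and $\max B$.
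\item[(I3)] The region of every cluster voter contains at least $2^{-D_j}|B|$ points of $B$, a point that is at most $\min B$, and a point that is at least $\max B$.
\end{enumerate}
Initially the cluster consists of all free voters, $D_1=0$, and $|B|=2^{L-1}$. A point is \emph{inside} a set if it lies strictly between the minimum and the maximum of the set. By (I2), at most $N_j/20$ fixed peaks are inside $B$. A step that divides the size of the window by $2^t$ has \emph{loss} $t$. We check at the end that the losses add up to at most $L-2$. So every division below is possible, and every window has at least two points.

\emph{The form of a stage.} Write $N=N_j$. Put $N'=N_{j+1}$ if $j<p$, and $N'=2$ if $j=p$. A cluster voter is \emph{touched} once she is questioned in the current stage. The stage ends when a prescribed number of voters are touched and the algorithm is about to question an untouched cluster voter. If the algorithm halts earlier, we declare further voters touched until the prescribed number is reached.

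The adversary then selects $N'$ touched voters as the new cluster, so (I1) is preserved. It selects a new window $B'\subseteq B$ and fixes the other touched voters at points of their regions. For $j<p$ it will ensure that
\begin{equation}\label{eq:inside}
\text{at most $N'/50$ fixed peaks are inside $B'$.}
\end{equation}
Finally, it takes the edge $e$ immediately to the right of $\min B'$. It fixes the untouched voters one at a time on the currently lighter side of $e$, using the extreme points from (I3). Their number will be at least the imbalance at $e$, so this imbalance ends up at most one. No peak is added inside $B'$. For $j<p$, the imbalance between $\min B'$ and $\max B'$ is then at most $1+2N'/50\le N'/20$, which restores (I2).

\emph{Individual stages.} Suppose that $j<p$ and $\rho_j<g$. Write $b=b_j$, so that $\rho_j=2^b/b$. The stage lasts until $\lfloor N/3\rfloor\ge N/4$ voters are touched. The untouched voters number at least $2N/3\ge N/3+N/20$, which is enough for balancing. Each question is answered so as to keep at least half of the voter's consistent points in $B$.

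Let $d=\lceil b/16\rceil$ and $D_{j+1}=D_j+d+1$. All earlier stages were individual stages, and the sequence $(b_j)$ at least doubles at each step. Hence, by induction,
\begin{equation}\label{eq:D}
D_{j+1}\le b_j/4 .
\end{equation}
At most $16Q/b\le16N/A\le N/8$ voters receive more than $d$ questions in this stage. So at least $N/8$ touched voters receive at most $d$; call them \emph{cheap}. The region of a cheap voter contains at least a $2\cdot2^{-D_{j+1}}$ fraction of $B$.

Cut $B$ into $k=2^{D_{j+1}+\lceil b\rceil}$ consecutive parts of equal size. A part is \emph{rich} for a voter if her region contains at least a $2^{-D_{j+1}}$ fraction of it. Each cheap voter has at least $k2^{-D_{j+1}}=2^{\lceil b\rceil}$ rich parts.

Give each touched voter a tentative peak in her region. Call a part \emph{crowded} if more than $N'/50$ fixed or tentative peaks are inside it. At most $N$ such peaks are inside $B$, so at most $50N/N'\le100\cdot2^b/b$ parts are crowded. For each cheap voter, discard her first rich part, her last rich part, and the crowded parts. At least $k2^{-D_{j+1}-1}$ of her rich parts remain. By averaging, some part $B'$ remains for at least
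\[
\frac N8\,2^{-D_{j+1}-1}\ \ge\ \frac{N2^{-b/4}}{16}\ \ge\ \frac{2Nb}{2^b}\ \ge\ N'
\]
cheap voters. Take $N'$ of them as the new cluster, and fix the other touched voters at their tentative peaks. Then~\eqref{eq:inside} holds. So does (I3), because each new cluster voter has rich parts on both sides of $B'$. The loss is $\log k\le5b/4+1\le2\log\rho_j$.

\emph{Group stages.} Suppose that $j=p$ or $\rho_j=g$. Put $s=8N'$. By~\eqref{eq:N}, $s\le16N/g$ in both cases. We form $G=\lfloor N/(2s)\rfloor$ disjoint groups of $s$ cluster voters. Thus $Gs\ge N/3$ and $G\ge g/48$. Each group receives a \emph{common set}, a subset of $B$ contained in the regions of all its members. If $D_j=0$, the groups are arbitrary and each common set is $B$.

If $D=D_j>0$, then the previous stage was individual, since a group stage will reset this parameter to zero. By~\eqref{eq:D}, we have $D\le\frac14\log b_j$ and $2^{2D}\le\rho_{j-1}\le g$. Form the groups one at a time. At least $N/2$ ungrouped voters are available at each step. For $x\in B$, let $\alpha_x$ be the fraction of them whose regions contain $x$. The average of $\alpha_x$ is at least $2^{-D}$, and $2s/N\le32/g\le2^{-D-1}$. The regions of $s$ randomly chosen ungrouped voters all contain $x$ with probability at least $\max\{\alpha_x-2s/N,0\}^s$. By convexity, some choice has a common set of size at least $2^{-(D+1)s}|B|$.

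This loss is at most $L/10$. Indeed, $D+1\le\log b_j$. If $j<p$, then $s\le16AQ/(gb_j)=16L/b_j$, and the loss is at most $16L(\log b_j)/b_j$. If $j=p$, it is at most $16\log L$.

Now fix the ungrouped voters alternately at the left and right extreme points from (I3). This adds at most one to the imbalance in (I2). Run the stage on the grouped voters until $Gs/4$ of them are touched. The untouched ones number $3Gs/4\ge Gs/4+N/20+1$, which is enough for balancing. Each question is answered so as to keep at least half of the common set of the voter's group, and the common set is replaced by the part that is kept.

At least $G/8$ groups have $s/8=N'$ or more touched members. If the stage contains $Q_j$ questions, one of these groups receives at most $8Q_j/G\le384Q_j/g$ of them. Each causes a loss of at most one. Take $N'$ touched members of this group as the new cluster, and fix all other touched voters. Trim the common set of the group to the power of two that our bounds guarantee.

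If $j=p$, let $B'$ be this set. If $j<p$, cut it into $k$ equal consecutive parts, where $k$ is the least power of two with $k\ge50N/N'$. At most $N$ fixed peaks are inside $B$, so some part $B'$ satisfies~\eqref{eq:inside}. The additional loss is $\log k\le\log(200g)\le2\log\rho_j$. The region of each new cluster voter contains all of $B'$, so (I3) holds with $D_{j+1}=0$.

\emph{Conclusion.} The individual stages precede the group stages, so forming groups causes a loss at most once. The total loss is at most
\[
2\sum_{j<p}\log\rho_j+\frac L{10}+\frac{384Q}{g}\ \le\ 2\log L+\frac L{10}+\frac{384L}{A}\ \le\ L-2 .
\]
After stage $p$, two voters remain unfixed, and the algorithm will not question them again. Their regions contain $B'$, which has points on both sides of the edge $e$. The imbalance at $e$ is at most one. Placing both peaks on the same side of $e$ gives that side a strict majority, so it contains every median. The adversary chooses the side that does not contain the output.
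\end{proof}

\section{Results for Arbitrary Trees}\label{sec:tree}

The complexity of a tree will be expressed through a search problem for a single voter. In this section, for $p\ge2$, we write $E=\exp^{(p-1)}$. For $x\ge1$ we have $E(x)\ge2^x$ and $E(2x)\ge E(x)^2\ge2E(x)$.

\begin{definition}\label{def:lambda}
For a list $\PP$ of paths in $T$, each with at least one edge, let $\sep(\PP)$ be the least worst-case number of adaptive edge queries to one voter after which her region contains no member of $\PP$ entirely. Let $\chi(T)$ be this value for the list of all edges. For $p\ge2$, a list $P_1,\dots,P_k$ is \emph{$p$-long} if each $P_i$ has at least $E(i^3)$ edges. Let $\lambda_p(T)$ be the maximum of $\sep(\PP)$ over all $p$-long lists, including the empty list.
\end{definition}

Thus $\chi(T)$ is the cost of finding one peak, which equals the edge ranking number of $T$~\cite{LY,Der}. Since the search game is finite, there is a strategy for answering under which the region contains a member of $\PP$ as long as fewer than $\sep(\PP)$ queries have been made. We call it the \emph{delaying strategy} for $\PP$.

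\begin{theorem}\label{thm:tree}
For every tree $T$ and every $n$, we have $Q_1(T,n)=\Theta(n\chi(T))$. For every tree $T$, every $p\ge2$ and every $n\ge L^3$,
\[
Q_p(T,n)=\Theta\bigl(n(\Delta+\lambda_p(T))\bigr).
\]
The constants are absolute.
\end{theorem}

The upper bound for $p=1$ comes from finding every peak. The other bounds are Theorems~\ref{thm:treeub} and~\ref{thm:treelb}. We first relate $\lambda_p$ to familiar parameters.

\begin{corollary}\label{cor:tree}
For $p\ge2$ and $n\ge L^3$, the value $Q_p(T,n)$ is $\Omega(n(\Delta+\log^{(p)}\omega))$ and $O(n\Delta\log^{(p)}\omega)$. In particular, it is $\Theta(n\log^{(p)}\omega)$ on trees of bounded degree.
\end{corollary}

\begin{proof}
Let $t=\log^{(p-1)}\omega$. A $p$-long list has at most $t$ members. Mark one edge in each. Querying all edges at a centroid of the marked edges halves the number of marked edges in the region. Hence $\lambda_p(T)\le\Delta(1+\log t)$.

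For the lower bound we may assume that $t\ge8$. Put $k=\lfloor t^{1/3}/2\rfloor$. Then $kE(k^3)\le E(2k^3)\le\omega$, so a longest path contains $k$ consecutive subpaths with $E(k^3)$ edges each. They form a $p$-long list. A search for this list must distinguish their $k+1$ endpoints, so $\lambda_p(T)\ge\log(k+1)$.
\end{proof}

\subsection{Algorithmic Results}

The first visits have two tasks. They should leave every edge in few regions, which will confine the winner to a path. They should also leave longer paths in fewer regions, because a longer path makes the later visits more expensive. We achieve this for all lengths at once by summarizing the long paths in a single $p$-long list.

Fix $p\ge2$, write $\lambda=\lambda_p(T)$, and root $T$. A path is \emph{vertical} if one of its ends is an ancestor of the other. We index \emph{scales} by integers $s\ge6$, and put
\[
h_6=1,\qquad h_s=E(8^{s+1})\quad(s\ge7).
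\]
An \emph{$s$-path} is a vertical path with $h_s$ edges. It is determined by its lower end. The $6$-paths are the edges, and only finitely many scales have any paths.

\begin{lemma}\label{lem:split}
Suppose that, for every scale $s$, the $s$-paths carry nonnegative weights of total $W_s$. With $O(\Delta+\lambda)$ edge queries to one voter we can ensure, for all $s$ simultaneously, that the $s$-paths contained in her region weigh at most $2^{-5s}W_s$.
\end{lemma}

\begin{proof}
It suffices to find a subtree $J$ containing the peak in which the $s$-paths weigh at most $2^{3-s}W_s\le2^{-s/2}W_s$ for all $s$. We can then set the weights of paths not contained in $J$ to zero and start afresh. Ten such rounds give the lemma.

\emph{Choosing representatives.} Fix a scale with $W_s>0$, and put $k=2^{s-1}$. List the $s$-paths of positive weight in the preorder of their lower ends. For each $i\in[k]$, mark the path at which the running total first reaches $iW_s/k$. Each marked path forms a \emph{bucket} by itself, and each maximal run of unmarked paths forms a bucket. There are at most $2k=2^s$ buckets, and a bucket with more than one member weighs less than $W_s/k$. From each bucket choose, as its \emph{representative}, a member whose lower end is deepest.

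List the representatives of the scales $s\ge7$ by increasing scale. A representative of scale $s$ has an index $i<2^{s+1}$ and has $h_s\ge E(i^3)$ edges, so this list is $p$-long. Run an optimal search for it, and also query the at most $64$ representatives of scale $6$. These answers place the peak in a subtree $J_0$ that contains no representative and has $\beta\le\lambda+64$ boundary edges.

\emph{Simplifying the boundary.} If $\beta\le2$, put $J=J_0$. Otherwise, consider the smallest subtree spanning the ends in $J_0$ of the boundary edges. Let $Y$ consist of these ends and the branching vertices of this subtree. Then $|Y|\le2\beta$, and $Y$ divides the spanning subtree into fewer than $2\beta$ paths. Query the first and the last edge of each. Now the peak lies either in a subtree with two boundary edges, or in a subtree whose boundary edges all meet one vertex $y\in Y$. In the second case, query all edges at $y$. After $O(\Delta+\lambda)$ queries in total, the peak lies in a subtree $J\subseteq J_0$ that is a single vertex or has at most two boundary edges.

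\emph{Bounding the weight.} A single vertex contains no $s$-path. Otherwise $J$ is an intersection of at most two sides. Each side is an interval in preorder or the complement of one, so membership in $J$ changes at most four times along the preorder. At each scale, therefore, at most four buckets have lower ends both in $J$ and outside $J$. Together they weigh at most $4W_s/k=2^{3-s}W_s$.

No other bucket has a member contained in $J$. This is clear if all its lower ends are outside $J$. Suppose they are all in $J$. An $s$-path with lower end $x\in J$ is contained in $J$ exactly when $x$ is at least $h_s$ levels below the top vertex of $J$. If some member were contained in $J$, then the representative would be too, contrary to $J\subseteq J_0$.
\end{proof}

\begin{theorem}\label{thm:treeub}
For $p\ge2$ and $n\ge L^3$, we have $Q_p(T,n)=O(n(\Delta+\lambda_p(T)))$.
\end{theorem}

\begin{proof}
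If $L\le3$, we find all peaks with $O(n)$ queries. Let $L\ge4$. As in~\cite{DM}, if $n$ is even we ignore one voter, since a median of the others is a median of all. So we may assume that $n$ is odd and $n\ge L^3-1\ge12L$. The median $z$ is then unique.

\emph{First visits.} Give every $s$-path weight one. Visit the voters in turn, apply Lemma~\ref{lem:split} to each, and double the weight of every $s$-path contained in her region. The total weight at scale $s$ ends up at most $m(1+2^{-5s})^n$. Taking logarithms,
\begin{equation}\label{eq:load}
\text{every $s$-path is contained in at most $L+2^{1-5s}n$ regions.}
\end{equation}
In particular, every edge is contained in at most $n/6$ regions. These bounds persist as the regions shrink.

\emph{The winner is confined to a path.} Call a side \emph{confirmed} if it contains more than $n/2$ regions. Let $R$ be the intersection of all confirmed sides. It is a subtree containing $z$, and it can only shrink as more queries are made. Suppose that $|R|\ge2$. For a leaf $x$ of $R$, consider its edge in $R$, and let $S_x$ be the side of this edge that contains $x$. The sets $S_x$ are pairwise disjoint. The side opposite to $S_x$ is not confirmed and $n$ is odd, so more than $n/2$ regions meet $S_x$.

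At most $n/6$ of these regions contain the edge, so more than $n/3$ lie within $S_x$. Hence $R$ has only two leaves $x$ and $y$, and it is a path. Moreover, some region meets both $S_x$ and $S_y$, and so contains $R$.

\emph{Later visits.} Let $R_0$ be the set $R$ just after the first visits. For each $b\in[L]$, keep a weight function $w_b$ on $R_0$, initially $1$. Probes now run along $R_0$ and locate the projection of a peak on $R_0$. While $|R|\ge2$, select a voter $v$ whose region contains $R$. Suppose this is her $j$th visit, counting the first, and put
\[
b=\bigl\lceil\log^{(p-j+1)}|R|\bigr\rceil\in[L].
\]
If $j<p$, run $\Probe(v,w_b,b)$. If $j=p$, find the projection of her peak on $R$ with at most $b$ queries; she is then never selected again. Update $R$ after each visit. The procedure ends with $R=\{z\}$.

Let $X$ be the sum of the parameters $b$ over all later visits, and let $X_2$ be their sum over second visits. The later visits make at most $8X$ queries.

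We first bound $X_2$. If a second visit has $b>2\cdot8^{s+1}$ with $s\ge7$, then at that time $|R|>E(2\cdot8^{s+1})\ge2h_s$. Every path is the union of two vertical paths, so $R$ contains an $s$-path. The sets $R$ are nested. Hence all voters with such a second visit had one common $s$-path in their regions after the first visits. By~\eqref{eq:load},
\[
X_2\le2\cdot8^8n+\sum_{s\ge7:\ 8^{s+1}<L}2\cdot8^{s+2}\bigl(L+2^{1-5s}n\bigr)=O(n+L^2).
\]

Next, let $V_b$ be the number of probes with parameter $b$, and let $F_b$ be the number of these whose voter is selected again. Each of the latter covers $z$, so Lemma~\ref{lem:probe} gives $F_b\le L+2^{-b-1}V_b$. The next parameter of such a voter is at most $\min\{2^b,L\}$. Therefore
\[
X-X_2\le\sum_{b=1}^LF_b\min\{2^b,L\}\le L^3+\frac12\sum_{b=1}^LV_b\le L^3+\frac X2 .
\]
It follows that $X=O(n+L^3)=O(n)$.
\end{proof}

\subsection{Lower Bounds}

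Against an algorithm with short first visits, the delaying strategy leaves a long path in the region of many voters. One of these paths is shared by enough voters to make the remaining problem expensive, and Theorem~\ref{thm:pathlb} then applies with one visit fewer.

\begin{theorem}\label{thm:treelb}
For every tree $T$, the following hold.
\begin{enumerate}
\item[(a)] $Q_1(T,n)=\Omega(n\chi(T))$ for all $n$.
\item[(b)] $Q_p(T,n)\ge n\Delta/2$ for all $n$ and $p$.
\item[(c)] $Q_p(T,n)=\Omega(n\lambda_p(T))$ for all $p\ge2$ and $n\ge L^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(c), we may assume that all queries are edge queries.

(a) Unanimous profiles give the bound $\chi(T)$, which suffices for $n<4$. For $n\ge4$, pair up the first $2\lfloor n/4\rfloor$ voters in the order in which they are visited, adding unvisited voters if the algorithm halts early. Answer for each pair with one shared copy of the delaying strategy for the list of all edges. If fewer than $\lfloor n/4\rfloor\chi(T)$ queries are made, then after these visits the regions of some pair share an edge $e$. Fix the peaks of the other paired voters consistently. Use the remaining voters, who are at least half of all, to make the imbalance at $e$ at most one. The pair is never queried again, and it can put every median on either side of $e$. So the algorithm errs.

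(b) Put all peaks at a vertex $x$ of degree $\Delta$. The algorithm must output $x$. For a neighbor $y$ of $x$, a voter who is not queried on $xy$ would give the same answers with peak $y$. At least $n/2$ voters must therefore be queried on each of the $\Delta$ edges at $x$.

(c) By (b), we may assume that $\lambda=\lambda_p(T)$ exceeds a large absolute constant. Suppose the algorithm makes at most $n\lambda/16$ queries, since otherwise we are done. Take a $p$-long list $P_1,P_2,\dots$ attaining $\lambda$, and delete its first $\lfloor\lambda/2\rfloor$ members. Each deleted path can be cut by one query, so the remaining list $\PP$ has $\sep(\PP)\ge\lambda/2$.

Answer for each voter with her own copy of the delaying strategy for $\PP$. Stop when $\lfloor n/3\rfloor\ge n/4$ voters have been touched and the algorithm is about to query a new one. As before, declare further voters touched if it halts earlier. At most $n/8$ voters have received $\lambda/2$ or more queries. Hence at least $n/8$ touched voters have a member of $\PP$ in their regions. Since $\sum_{i\ge2}i^{-2}<1$, there is an index $i>\lambda/2$ such that $P_i$ lies in the regions of
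\[
N\ge\frac n{8i^2}
\]
touched voters. These will be the free voters. From $2^{i^3}\le E(i^3)\le m$ we get $n\ge L^3\ge i^9$, so $N\ge100$.

Fix the peaks of the other touched voters consistently, and project them on $P_i$. Since $E(i^3)\ge E(i^3/2)^2$ and $i$ is large, $P_i$ contains $400i^2$ edge-disjoint subpaths with at least $E(i^3/2)$ edges each. One of them, $P'$, has at most $n/(400i^2)\le N/50$ projections in its interior. Place the peaks of the untouched voters at the two ends of $P'$ so that the imbalance at its first edge is at most one. This is possible because they form at least two thirds of the voters. The imbalance at every edge of $P'$ is then at most $1+N/25\le N/20$.

Now restrict the peaks of the free voters to $P'$. Each of them has at most $p-1$ visits left. The projection on $P'$ of a median in $T$ is a median of the peaks projected on $P'$. The rest of the algorithm thus solves the problem in Theorem~\ref{thm:pathlb}. By that theorem and~\eqref{eq:philb}, its worst-case number of queries is
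\[
\Omega\bigl(N\log^{(p-1)}|P'|\bigr)=\Omega(Ni^3)=\Omega(ni)=\Omega(n\lambda).\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}\label{sec:end}

We have determined, up to constant factors, how the deterministic cost of finding a weak Condorcet winner depends on the number of visits per voter. On paths the answer covers all parameters, and arbitrary yes/no questions do not improve it. On each other tree it covers comparison queries with one visit, and with any number of visits when $n\ge L^3$.

Several questions remain. For smaller electorates on general trees, one would like an analogue of the term $n^{1/p}\log m$. Our tree algorithm uses optimal searches for $p$-long lists, and we have bounded only its number of queries; computing or approximating $\lambda_p(T)$ efficiently is a separate problem. Finally, our lower bounds use adaptive adversaries and do not apply to randomized algorithms. Such algorithms can sample voters to estimate the median, so their tradeoff may have a different form.

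\end{document}
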